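\documentclass[12pt,reqno]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\baselineskip=15pt

\title{A clique number bound for the determinant of a nonnegative diagonally balanced symmetric matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $J$ be an $n\times n$ nonnegative, diagonally balanced symmetric matrix with positive diagonal, whose graph has clique number at most $r$, where $r\ge3$. We prove that
\[
\frac{\det J}{\prod_{i=1}^nJ_{ii}}\le 2\left(1-\frac1{r-1}\right)^{r-1}
\]
and find all cases of equality. M.~Lin's inequality is the case $r=n$. For $r\ge8$ we give a stronger bound that is multiplicative over direct sums. The displayed inequality extends to Hermitian matrices with arbitrary signs for $r\ge50$, but not for $r=3$.
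\end{abstract}

{\small\noindent AMS subject classification 2020: 15A45, 05C35, 05C50.}

\section{Introduction}
\noindent
Let $J$ be an $n\times n$ Hermitian matrix. Throughout, its diagonal entries are assumed to be positive. We call $J$ diagonally dominant if
\[
J_{ii}\ge\sum_{j\ne i}|J_{ij}|,\qquad i=1,\ldots,n,
\]
and diagonally balanced if all $n$ inequalities are equalities. Define $B$ by $B_{ii}=0$ and $B_{ij}=J_{ij}/\sqrt{J_{ii}J_{jj}}$ for $i\neq j$, so that $\det J/\prod_iJ_{ii}=\det(I_n+B)$. Put
\[
\tau=\tr B^2=\sum_{i\ne j}\frac{|J_{ij}|^2}{J_{ii}J_{jj}},\qquad
D_r=2\left(1-\frac1{r-1}\right)^{r-1}.
\]
The numbers $D_3=\frac12$, $D_4=\frac{16}{27},\ldots$ increase strictly to $2/e$.

Hillar, S.~Lin and Wibisono \cite{HLW} conjectured that $\det J/\prod_iJ_{ii}\le D_n$ for entrywise positive, diagonally balanced symmetric $J$. M.~Lin \cite{Lin} answered with the following result.

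\begin{theorem}[\cite{Lin}]\label{lin}
Every symmetric stochastic matrix $B$ of order $n\ge2$ with zero diagonal satisfies $\det(I_n+B)\le D_n$.
\end{theorem}

Lin's proof inserts the estimate $\tau\ge n/(n-1)$ into a determinant bound of Borwein, Styan and Wolkowicz \cite{BSW}, which depends only on $n$ and $\tau$. The same bound appears in the later refinement, by Gao, Kirillova and Tong \cite{GKT}, of Olkin's inequality for correlation matrices \cite{Olkin}. None of these results uses the positions of the zero entries.

Write $i\sim j$ if $i\ne j$ and $J_{ij}\ne0$, and let $\omega(J)$ be the clique number of this graph. Thus $\omega(J)$ is the largest order of a principal submatrix of $J$ without zero entries. Our main result says that the order $n$ in Theorem \ref{lin} can be replaced by $\max\{\omega(J),3\}$. We state it for $J$, because $B$ need not be stochastic when the diagonal of $J$ is not constant.

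\begin{theorem}\label{main}
Let $r\ge3$, and let $J$ be a nonnegative, diagonally balanced symmetric matrix with $\omega(J)\le r$. Then
\begin{equation}\label{e-main}
\frac{\det J}{\prod_{i=1}^nJ_{ii}}\le D_r\exp\left(-\frac15\Big(\tau-\frac r{r-1}\Big)\right)\le D_r .
\end{equation}
The ratio equals $D_r$ if and only if the indices can be split into $r$ classes, each with diagonal sum $(\tr J)/r$, so that for $i\ne j$
\begin{equation}\label{e-ext}
J_{ij}=\begin{cases}0&\text{if $i,j$ lie in the same class},\\[2pt]
\dfrac r{r-1}\,\dfrac{J_{ii}J_{jj}}{\tr J}&\text{otherwise}.\end{cases}
\end{equation}
Such matrices exist for every $n\ge r$.
\end{theorem}

For $n\ge4$, a single pair of zero entries therefore lowers the constant in Theorem \ref{lin}. The gain cannot be obtained from the bound in \cite{BSW}. For instance, if $r=3$ and $\tau=3/2$, that bound tends to $(1+\sqrt{3/2})e^{-\sqrt{3/2}}>0.65$ as $n\to\infty$, while $D_3=1/2$.

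For $r\ge8$ we obtain the best exponential rate in $\tau$, and dominance is enough.

\begin{theorem}\label{mult}
Let $r\ge8$, and let $J$ be a nonnegative, diagonally dominant symmetric matrix with $\omega(J)\le r$. Then
\begin{equation}\label{e-mult}
\frac{\det J}{\prod_{i=1}^nJ_{ii}}\le D_r^{\,(1-1/r)\tau}.
\end{equation}
In particular, if $J=I_n+B$, where $B$ is stochastic with $d_i$ nonzero entries in row $i$, then
\begin{equation}\label{e-deg}
\det(I_n+B)\le\prod_{i=1}^nD_r^{\,(1-1/r)/d_i}.
\end{equation}
Equality holds for direct sums of the extremal matrices of Theorem \ref{main}, taken with unit diagonal in the case of \eqref{e-deg}.
\end{theorem}

Lin remarked that the signs of the entries play no role in his argument. For the clique number bound they do matter when $r=3$ (Remark \ref{r-sign}), but not when $r$ is large.

\begin{theorem}\label{signed}
Let $r\ge50$, and let $J$ be a diagonally balanced Hermitian matrix with $\omega(J)\le r$. Then $\det J/\prod_{i=1}^nJ_{ii}\le D_r$.
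\end{theorem}

Theorems \ref{main}--\ref{signed} are proved in Section 2.

\section{Auxiliary results and proofs}
\noindent
Unless stated otherwise, $r\ge3$ and $y=1/(r-1)$. Sums over $i\sim j$ run over ordered pairs, $\Gamma(i)$ is the set of neighbours of $i$, and $\|\cdot\|$ is the Frobenius norm. The eigenvalues of $B$ are $\lambda_1\ge\cdots\ge\lambda_n$. If $J$ is diagonally dominant, they lie in $[-1,1]$, because $B$ is similar to the matrix with zero diagonal and off-diagonal entries $J_{ij}/J_{ii}$.

We use the theorem of Motzkin and Straus; for its equality case see also \cite[Proposition 3.1]{LN}.

\begin{lemma}[\cite{MS}]\label{l-ms}
If a graph has clique number at most $k$, where $k\ge1$, and its vertices have weights $x_i\ge0$, then
\[
\sum_{i\sim j}x_ix_j\le\Big(1-\frac1k\Big)\Big(\sum_ix_i\Big)^2 .
\]
If $k\ge2$ and all $x_i>0$, equality holds exactly when the graph is complete $k$-partite with classes of equal weight.
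\end{lemma}

The next lemma follows from the weighted form \cite{LN} of Nikiforov's spectral Tur\'an theorem \cite{Nik}. We recall their argument.

\begin{lemma}\label{l-two}
Let $r\ge2$, and let $J$ be nonnegative, symmetric and diagonally balanced, with $\omega(J)\le r$. Then $\lambda_1=1$ and $\tau\ge r/(r-1)$. If $\tau=r/(r-1)$, then $J$ has the form \eqref{e-ext}, with classes of equal diagonal sum.
\end{lemma}
\begin{proof}
The unit vector $u$ with $u_i=\sqrt{J_{ii}/\tr J}$ satisfies $Bu=u$. By the Cauchy--Schwarz inequality and Lemma \ref{l-ms},
\[
1=\Big(\sum_{i\sim j}B_{ij}u_iu_j\Big)^2\le\tau\sum_{i\sim j}u_i^2u_j^2\le\tau\Big(1-\frac1r\Big).
\]
If equality holds, the graph is complete $r$-partite, the $u_i^2$ sum to $1/r$ on each class, and $B_{ij}/(u_iu_j)$ is constant on the edges. The constant is $r/(r-1)$, since $Bu=u$.
\end{proof}

We now bound $\tr B^3$ in two ways. The first bound was suggested by the entropy proofs of Tur\'an's theorem by Chao and Yu \cite{CY}, although our proof is direct.

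\begin{lemma}\label{l-three}
If $J$ is nonnegative, symmetric and diagonally dominant, with $\omega(J)\le r$, then $\tr B^3\le(1-y)\tr B^2$.
\end{lemma}
\begin{proof}
Put $w_{ij}=B_{ij}\sqrt{J_{ij}/J_{ii}}$, so that $w_{ij}w_{ji}=B_{ij}^3$. For every triangle $ijk$, the AM--GM inequality gives
\[
B_{ij}B_{jk}B_{ki}\le\tfrac13\,(w_{ij}w_{ik}+w_{ji}w_{jk}+w_{ki}w_{kj}).
\]
Sum over ordered triangles. As $\Gamma(i)$ spans a graph of clique number at most $r-1$, Lemma \ref{l-ms} yields
\[
\tr B^3\le\sum_i\sum_{j\sim k}w_{ij}w_{ik}\le(1-y)\sum_i\Big(\sum_jw_{ij}\Big)^2 .
\]
Finally, $(\sum_jw_{ij})^2\le(\sum_jB_{ij}^2)(\sum_{j\ne i}J_{ij}/J_{ii})\le\sum_jB_{ij}^2$.
\end{proof}

The second bound is the main ingredient. It requires no dominance.

\begin{lemma}\label{l-four}
If $J$ is nonnegative and symmetric, with $\omega(J)\le r$, then
\begin{equation}\label{e-four}
(\tr B^3)^2\le\frac{(r-2)^2}{r^2-3r+3}\,\tr B^2\,\tr B^4 .
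\end{equation}
\end{lemma}
\begin{proof}
Let $C=B^2$ and $S=\sum_{i\sim j}C_{ij}^2$. Expanding the squares gives
\[
S=\sum_{k,l}\ \sum_{i\sim j}(B_{ki}B_{il})(B_{kj}B_{jl}).
\]
For fixed $k,l$, the weights $x_i=B_{ki}B_{il}$ have sum $C_{kl}$ and vanish outside $\Gamma(k)\cap\Gamma(l)$. This set spans a graph of clique number at most $r-2$ if $k\sim l$, and at most $r-1$ otherwise (including when $k=l$). Since $\sum_{k,l}C_{kl}^2=\tr B^4$, Lemma \ref{l-ms} gives
\[
S\le\Big(1-\frac1{r-2}\Big)S+\Big(1-\frac1{r-1}\Big)(\tr B^4-S).
\]
That is, $(r^2-3r+3)S\le(r-2)^2\tr B^4$. On the other hand,
\[
(\tr B^3)^2=\Big(\sum_{i\sim j}B_{ij}C_{ij}\Big)^2\le S\,\tr B^2 .\qedhere
\]
\end{proof}

We restate these two bounds in terms of eigenvalues. Put $\sigma=1-y+y^2$ and
\[
P(x)=x^2-\frac{2\sigma x}{1-y}+\sigma=(x+y)^2-\frac{2(x+y)-1-y^2}{1-y},\qquad Q(x)=1-y-x .
\]
The constant in \eqref{e-four} equals $(1-y)^2/\sigma$. If $\tau>0$, then $(\tr B^3)^2/\tau\ge2(1-y)\tr B^3-(1-y)^2\tau$. So, under the hypotheses of Lemma \ref{l-three},
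\begin{equation}\label{e-PQ}
\sum_i\lambda_i^2P(\lambda_i)\ge0,\qquad\sum_i\lambda_i^2Q(\lambda_i)\ge0 .
\end{equation}

For $x>-1$ we have
\[
x-\log(1+x)=x^2g(x),\qquad\text{where}\quad g(x)=\int_0^1\frac{t\,dt}{1+tx}.
\]
The function $g$ is decreasing and convex. Since $\tr B=0$, whenever $\lambda_n>-1$ we have
\begin{equation}\label{e-F}
F:=-\log\det(I_n+B)=\sum_i\lambda_i^2g(\lambda_i).
\end{equation}
We shall compare $F$ with $T:=-\log D_r=g(1)+y\,g(-y)$. Bounding a log-determinant through a polynomial that interpolates the logarithm is a standard device; see \cite{BG}. Here the polynomial must also be compatible with \eqref{e-PQ}.

\begin{lemma}\label{l-scalar}
There are $\kappa,\mu\ge0$ and $\beta>1/5$, depending only on $r$, such that $R=\kappa P+\mu Q+\beta$ satisfies $R\le g$ on $(-1,1]$ and
\begin{equation}\label{e-R1}
g(1)-R(1)=T-\beta(1+y).
\end{equation}
If $r\ge8$, one can take $\beta=T/(1+y)$.
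\end{lemma}
\begin{proof}
Let
\[
a=g(-y),\qquad b=\int_0^1\frac{t^2\,dt}{(1-ty)^2},\qquad c=\int_0^1\frac{t^3\,dt}{(1-ty)^2(1+t)},
\]
and choose
\[
\kappa=\min\Big\{c,\frac{b(1-y)}2\Big\},\qquad\mu=b-\frac{2\kappa}{1-y},\qquad\beta=a-b+\kappa(1+y).
\]
Then $\kappa,\mu\ge0$ and $R(x)=a-b(x+y)+\kappa(x+y)^2$. Integrating the identity
\[
\frac t{1+tx}=\frac t{1-ty}-\frac{t^2(x+y)}{(1-ty)^2}+\frac{t^3(x+y)^2}{(1-ty)^2(1+tx)}
\]
shows that $R\le g$ on $(-1,1]$. Equality holds at $x=-y$, and also at $x=1$ if $\kappa=c$. Moreover, $P(1)+yP(-y)=Q(1)+yQ(-y)=0$. Hence $R(1)+ya=\beta(1+y)$, which is \eqref{e-R1}.

Next we estimate $\beta$. Expansion in powers of $y$ gives
\begin{equation}\label{e-ab}
a=\sum_{j\ge0}\frac{y^j}{j+2}\ge\frac12+\frac y3,\qquad
b=\sum_{j\ge0}\frac{j+1}{j+3}\,y^j\le\frac13+\frac y2+\frac{y^2}{1-y}.
\end{equation}
If $\kappa=c$, then $\beta=T/(1+y)\ge g(1)=1-\log2>1/5$. Otherwise $\beta=a-b(1+y^2)/2$. For $y=1/2$ we have $a=4\log2-2$ and $b=12-16\log2$, so this equals $14\log2-19/2>0.204$. For $y\le1/3$ we have $(1+y^2)/2\le5/9$, and \eqref{e-ab} gives
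\[
\beta\ge\frac{17}{54}+\frac y{18}-\frac59\cdot\frac{y^2}{1-y}\ge\frac{17}{54}-\frac5{54}>\frac15 .
\]

Finally let $r\ge8$, so that $y\le1/7$. Then $b\le3/7$ by \eqref{e-ab}. Using $(1-ty)^{-2}\ge1+2ty$, we obtain
\begin{align*}
b(1-y)-2c&=\int_0^1\frac{t^2(1-t)\,dt}{(1+t)(1-ty)^2}-yb\\
&\ge\Big(2\log2-\frac43\Big)+2y\Big(\frac{17}{12}-2\log2\Big)-\frac{3y}7 .
\end{align*}
The last expression decreases in $y$, and at $y=1/7$ it equals $\frac{10}7(\log2-\frac{97}{140})>0$. Thus $\kappa=c$ and $\beta=T/(1+y)$.
\end{proof}

In the proofs of the three theorems we may assume $\lambda_n>-1$, since otherwise $\det J=0$.

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{l-two}, $\lambda_1=1$ and $\tau\ge1+y$. From \eqref{e-F}, Lemma \ref{l-scalar} and \eqref{e-PQ},
\[
F\ge g(1)-R(1)+\sum_i\lambda_i^2R(\lambda_i)\ge T+\beta(\tau-1-y)\ge T+\tfrac15(\tau-1-y).
\]
This proves \eqref{e-main}. If the ratio equals $D_r$, then $\tau=1+y$, and Lemma \ref{l-two} shows that $J$ has the stated form.

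Conversely, take any $r$ nonempty classes and any positive diagonal with equal class sums. Then \eqref{e-ext} defines a diagonally balanced matrix. Let $u$ be as in Lemma \ref{l-two}, and let $u^{(k)}$ agree with $u$ on the $k$th class and vanish elsewhere. These $r$ vectors are orthogonal, each has squared length $1/r$, and
\[
B=\frac r{r-1}\Big(uu^{\top}-\sum_ku^{(k)}u^{(k)\top}\Big).
\]
So the nonzero eigenvalues of $B$ are $1$ (once) and $-y$ ($r-1$ times), and $\det(I_n+B)=D_r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mult}]
By \eqref{e-F}, Lemma \ref{l-scalar} and \eqref{e-PQ},
\[
F\ge\sum_i\lambda_i^2R(\lambda_i)\ge\beta\tau=\Big(1-\frac1r\Big)T\tau,
\]
which is \eqref{e-mult}. If $B$ is stochastic, then $\sum_jB_{ij}^2\ge1/d_i$, and \eqref{e-deg} follows. In a direct sum of extremal matrices, each block contributes a factor $D_r$ to the ratio and adds $r/(r-1)$ to $\tau$. If the diagonal is constant, the nonzero entries in each row of $B$ are equal, so $\tau=\sum_i1/d_i$.
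\end{proof}

The proof of Lemma \ref{l-four} depends on nonnegativity. For Theorem \ref{signed} we use a stability estimate instead. Its first step is F\"uredi's degree majorization argument \cite{Fur}, with vertex weights.

\begin{lemma}\label{l-stab}
Let $J$ be Hermitian with $\omega(J)\le r$, and suppose $\lambda:=\lambda_1>0$. Let $\nu_1,\ldots,\nu_{r-1}$ be the absolute values of the $r-1$ most negative eigenvalues of $B$, padded with zeros if $B$ has fewer negative eigenvalues. Put $s=\sum_j\nu_j^2$ and $\delta=\tau-(1+y)\lambda^2$. Then
\[
s\ge\lambda^2y-(1+\sqrt2)\,\delta .
\]
\end{lemma}
\begin{proof}
Let $v$ be a unit eigenvector for $\lambda$. After a diagonal unitary similarity, we may assume $v\ge0$. Write $\pi(U)=\sum_{i\in U}v_i^2$.

Start with $U_1=\{1,\ldots,n\}$. While $U_k\ne\emptyset$, choose $i_k\in U_k$ maximizing $\pi(\Gamma(i_k)\cap U_k)$, and set $U_{k+1}=\Gamma(i_k)\cap U_k$ and $V_k=U_k\setminus U_{k+1}$. The $i_k$ form a clique, so the $V_k$ partition the indices into at most $r$ classes. Put
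\[
p=\sum_{i\sim j}v_i^2v_j^2,\qquad
p_0=\sum_k\sum_{\substack{i\sim j\\ i,j\in V_k}}v_i^2v_j^2,\qquad
q=1-\sum_k\pi(V_k)^2 .
\]
Here $p>0$, because $v^{\top}Bv>0$. For $i\in V_k$, the choice of $i_k$ gives
\[
\pi(\Gamma(i)\cap V_k)+\pi(\Gamma(i)\cap U_{k+1})\le\pi(U_{k+1}).
\]
Multiplying by $2v_i^2$ and summing over all $i$ yields $2p_0+(p-p_0)\le q$. Thus
\begin{equation}\label{e-fur}
p+p_0\le q\le1-\frac1r=\frac1{1+y}.
\end{equation}

Let $v^{(k)}$ agree with $v$ on $V_k$ and vanish elsewhere. Define
\[
Y=\sum_kv^{(k)}v^{(k)\top},\qquad Z=(I_n-vv^{\top})Y(I_n-vv^{\top}),\qquad\eta=\tr(BY).
\]
Then $Z$ is positive semidefinite, and its rank is at most $r-1$ because $v=\sum_kv^{(k)}$. Since $\|Y\|^2=v^{\top}Yv=1-q$ and $\|Yv\|\ge v^{\top}Yv$,
\[
\|Z\|^2=\|Y\|^2-2\|Yv\|^2+(v^{\top}Yv)^2\le q(1-q).
\]
The trace of a product of two Hermitian matrices is at most the inner product of their decreasingly ordered spectra. Together with $Bv=\lambda v$, this gives
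\[
\lambda(1-q)-\eta=\tr(-BZ)\le\sqrt s\,\|Z\|\le\frac{sq+\lambda^2(1-q)}{2\lambda}.
\]
As $(1-q)/q\ge y$, we conclude that $s\ge\lambda^2y-2\lambda\eta/q$.

It remains to bound $\eta$. Let $E_{ij}=B_{ij}-\lambda v_iv_j/p$ for $i\sim j$, and $E_{ij}=0$ otherwise. Then $\|E\|^2=\tau-\lambda^2/p$, and $\eta\le\lambda p_0/p+\sqrt{p_0}\,\|E\|$ by the Cauchy--Schwarz inequality. Put $\alpha=\lambda\sqrt{p_0/(pq)}$. By \eqref{e-fur}, $p\le q$ and $\alpha^2\le\lambda^2/p-\lambda^2/q$. Therefore
\begin{align*}
\frac{2\lambda\eta}q\le2\alpha^2+2\alpha\|E\|&\le(1+\sqrt2)(\alpha^2+\|E\|^2)\\
&\le(1+\sqrt2)\Big(\tau-\frac{\lambda^2}q\Big)\le(1+\sqrt2)\,\delta .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{signed}]
Now $y\le1/49$. Lemma \ref{l-two}, applied to the matrix $(|J_{ij}|)$, gives $\tau\ge1+y$. In particular $B\ne0$, so $\lambda=\lambda_1>0$. In the notation of Lemma \ref{l-stab}, we have $\delta\ge1-\lambda^2\ge0$.

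Suppose that $F<T$. We first locate the eigenvalues. Put $\gamma=g(1)=0.30685\ldots$, and note that $g(-y)\le g(-1/49)<0.507$. Then
\begin{equation}\label{e-X}
\sum_i\lambda_i^2\big(g(\lambda_i)-\gamma\big)=F-\gamma\tau<y\big(g(-y)-\gamma\big)<0.0041,
\end{equation}
and every term on the left is nonnegative. Since $g'(1)=2\log2-3/2$, the tangents to $g$ at $1$ and at $0$ give
\[
g(x)-\gamma\ge0.113\,(1-x),\qquad g(x)\ge\frac12-\frac x3\qquad(-1<x\le1).
\]
By the first of these and \eqref{e-X}, $0.113(1-\lambda)\tau<0.0041$, so $\lambda>0.96$. Also $\gamma\tau\le F<T$ gives $\tau<1.04$. Hence $|\lambda_i|<0.35$ for $i\ge2$. By the second, $x^2(g(x)-\gamma)\ge x^2(0.193-x/3)$. The right side increases on $[0,0.35]$ and exceeds $0.0043$ at $x=0.18$. So \eqref{e-X} forces
\begin{equation}\label{e-44}
\lambda_i<0.18,\qquad g(\lambda_i)\ge0.44\qquad(i\ge2).
\end{equation}

The function $h(z)=z\,g(-\sqrt z)$ is convex on $[0,1)$, with $h'(z)=1/(2-2\sqrt z)$. Let $\theta=h'(\lambda^2y^2)$, so that $1/2\le\theta\le49/96$. The tangent at $\lambda^2y^2$ gives
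\[
\sum_{j=1}^{r-1}h(\nu_j^2)\ge\lambda^2y\,g(-\lambda y)+\theta(s-\lambda^2y).
\]
Apart from $\lambda$ and the eigenvalues counted in $s$, the squares of the eigenvalues sum to $\tau-\lambda^2-s=\delta-(s-\lambda^2y)$. We apply \eqref{e-44} to these remaining eigenvalues. With $H(x)=x^2g(x)+x^2y\,g(-xy)$, Lemma \ref{l-stab} then gives
\begin{align*}
F&\ge H(\lambda)+0.44\,\delta+(\theta-0.44)(s-\lambda^2y)\\
&\ge H(\lambda)+\Big(0.44-(1+\sqrt2)\big(\tfrac{49}{96}-0.44\big)\Big)\delta\ \ge\ H(\lambda)+0.269\,\delta .
\end{align*}
On the other hand, $H(1)=T$, and for $0.96\le x\le1$,
\[
H'(x)=\frac x{1+x}+\frac{xy}{1-xy}\le2x\Big(\frac1{3.92}+\frac1{96}\Big)\le0.266\cdot2x .
\]
Hence $T\le H(\lambda)+0.266(1-\lambda^2)\le H(\lambda)+0.266\,\delta\le F$, a contradiction.
\end{proof}

\begin{remark}
The condition $r\ge3$ in Theorem \ref{main} is necessary. If $B$ is half the adjacency matrix of a pentagon, then $\det(I_5+B)=1/8$, while $D_2=0$.

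If signs are allowed, the best constant for $r=2$ is $1/e$. Indeed, a diagonally balanced Hermitian $J$ with $\omega(J)\le2$ has $\tr B^3=0$ and $\tau\ge2$, so $g(x)\ge1/2-x/3$ gives $F\ge1$. Conversely, if $M$ is a Hadamard matrix of order $m$, the ratio for $\left(\begin{smallmatrix}mI_m&M\\M^{\top}&mI_m\end{smallmatrix}\right)$ is $(1-1/m)^m$.
\end{remark}

\begin{remark}
Theorem \ref{mult} fails for $r=3$. For the stochastic matrix
\[
B=\frac18\begin{pmatrix}0&1&1\\1&0&1\\1&1&0\end{pmatrix}\otimes\begin{pmatrix}3&1\\1&3\end{pmatrix}
\]
we have $\tau=15/8$ and $\det(I_6+B)=27/64>2^{-5/4}$. We do not know whether the theorem holds for $4\le r\le7$.
\end{remark}

\begin{remark}\label{r-sign}
Theorem \ref{signed} also fails for $r=3$. The four coordinate vectors of $\mathbb R^4$ and the eight vectors $\frac12(1,\pm1,\pm1,\pm1)$ form the classical three mutually unbiased bases of $\mathbb R^4$. Their Gram matrix $G$ has eigenvalues $3$ (four times) and $0$ (eight times), and each row has eight nonzero off-diagonal entries, all equal to $\pm\frac12$. So $J=3I_{12}+G$ is diagonally balanced with $\omega(J)=3$, but
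\[
\frac{\det J}{\prod_iJ_{ii}}=\Big(\frac{27}{32}\Big)^4>\frac12 .
\]
We leave open the range $4\le r\le49$.
\end{remark}

\end{document}
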